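# THE PRICE OF CONSISTENT MODEL SELECTION: FISHER INFORMATION AND A LOGARITHMIC BARRIER

Claude

*Autonomous unpublished manuscript*

Consider a regression with two asymptotically nonorthogonal regressors and i.i.d. errors with finite variance $\sigma^2$ and finite Fisher information $I$. The maximal scaled risk of least squares after consistent model selection is known to diverge. We determine how fast it must diverge when the regressors are bounded. If the overfitting probability is at most $e^{-L_n}$, where $L_n\to\infty$ and $L_n=O(\log n)$, the smallest maximal risk is asymptotic to an explicit multiple of $L_n/(\sigma^2I)$ along a set of sample sizes of logarithmic density one. For nondecreasing $L_n\to\infty$ with $L_n=o(n)$, this price is due infinitely often under every such error law if and only if $\sum 1/(nL_n)=\infty$. If the series converges, there is a density with finite information under which a procedure that never overfits has maximal risk $o(L_n)$. Finally, for each error law with finite variance and infinite information, some consistent procedure makes naive inference asymptotically valid, uniformly in the regression coefficients.

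## 1. INTRODUCTION

This article concerns the worst-case behavior of least squares after the data have been used to decide whether a regressor should be kept. Leeb and Pötscher (2005) explained why a consistent decision is not a harmless one. Their Proposition C.1 states that the maximal scaled bias, and hence the maximal scaled mean-squared error, tends to infinity after *every* consistent selection procedure. Unlike the related theorem of Yang (2005), it does not require normal errors. Its essential assumption is that the errors have finite Fisher information.

That proposition is proved by contiguity and gives no rate. Under normality, the Neyman–Pearson lemma supplies one: an overfitting probability of $e^{-L_n}$ forces a maximal risk of order $L_n$. Since finite information implies local asymptotic normality, one might expect the same rate in general. We show that this is correct for almost all sample sizes when $L_n=O(\log n)$, which is the range of the Bayesian information criterion (BIC), and that it fails shortly beyond.

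We work in the two-regressor model of Leeb and Pötscher (2005), with asymptotically nonorthogonal regressors and a fixed error law of finite variance. In the first three of the following points the regressors are bounded, $L_n\to\infty$, and $L_n=o(n)$.

1. Under finite information, the squared maximal bias of every procedure is at least $(1-o(1))\kappa L_n$, unless $L_n$ exceeds a cap determined by the error law and the design. The constant $\kappa$ is explicit and is attained. The reciprocals of the cap are summable over the sample sizes $2,4,8,\ldots$. Hence the cap is inactive on a set of logarithmic density one whenever $L_n=O(\log n)$.
2. Summability is all that can be said about the cap. For every sequence with summable reciprocals, there is a density with finite information under which a procedure that *never* overfits has maximal risk of smaller order than that sequence. For example, the maximal risk can be $o(\log n\,(\log\log n)^2)$.
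3. An integral test therefore decides which monotone rates of divergence are forced infinitely often. No rate, however slow, is forced at all large sample sizes.
4. Finite information is also necessary. If the information is infinite, there is a consistent procedure, depending on the error law, whose maximal bias tends to zero and whose naive confidence intervals are asymptotically uniformly valid. The distribution of the resulting estimator can be estimated uniformly consistently. Under finite information, each of these three properties is impossible after consistent selection.

Section 2 describes the model and the results. Section 3 relates them to earlier work. Section 4 contains remarks, and Section 5 concludes. The formal statements and their proofs are in the Appendixes.

## 2. THE TWO-REGRESSOR MODEL

Let

$$y_t=\alpha x_{t1}+\beta x_{t2}+\epsilon_t\qquad(1\le t\le n).\tag{1}$$

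The errors are i.i.d. with law $F$, mean zero, and variance $\sigma^2\in(0,\infty)$. The vectors $x_t=(x_{t1},x_{t2})'$ form a fixed nonstochastic sequence, and $X'X/n$ has a positive definite limit. We call the design *bounded* if $\sup_t|x_t|<\infty$. Write

$$\sigma^2(X'X/n)^{-1}=\begin{pmatrix}\sigma_\alpha^2&\rho\sigma_\alpha\sigma_\beta\\ \rho\sigma_\alpha\sigma_\beta&\sigma_\beta^2\end{pmatrix},$$

and mark limits with the subscript $\infty$. We assume throughout that $\rho_\infty\ne0$.

A selection procedure $\hat M$ is any measurable, possibly randomized, choice between the unrestricted model $U$ and the model $R$ in which $\beta=0$. It is *consistent* if, at each fixed parameter, the probability of choosing $R$ tends to one when $\beta=0$ and to zero otherwise. The parameter of interest $\alpha$ is estimated by $\tilde\alpha=\hat\alpha(\hat M)$, the least-squares estimator in the chosen model.

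Put $\gamma=\sqrt n\beta/\sigma_\beta$, $\hat\gamma=\sqrt n\hat\beta(U)/\sigma_\beta$, and $\xi=\sqrt n(\hat\alpha(U)-\alpha)$. Then $\hat\gamma$ has mean $\gamma$ and variance one, $\xi$ has mean zero and variance $\sigma_\alpha^2$, and

$$\sqrt n(\tilde\alpha-\alpha)=\xi-\rho\sigma_\alpha\hat\gamma\,\mathbf 1(\hat M=R).\tag{2}$$

We study

$$\mathrm{Bias}_n=\sup_{\alpha,\beta}|E_{n,\alpha,\beta}\sqrt n(\tilde\alpha-\alpha)|,\qquad \mathrm{MSE}_n=\sup_{\alpha,\beta}E_{n,\alpha,\beta}\,n(\tilde\alpha-\alpha)^2.$$

For $0<L\le\infty$, the price of holding the overfitting probability below $e^{-L}$ is

$$V_n(L)=\inf\Big\{\mathrm{MSE}_n:\ \sup_\alpha P_{n,\alpha,0}(\hat M=U)\le e^{-L}\Big\},$$

where the infimum extends over all procedures. Our lower bounds are for $\mathrm{Bias}_n^2$ and our upper bounds for $\mathrm{MSE}_n$. Everything said about $V_n$ therefore also holds for the smallest squared maximal bias.

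Let $I=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and let $I=\infty$ otherwise. Recall that $\sigma^2I\ge1$. Set

$$\kappa=\frac{2\rho_\infty^2\sigma_{\alpha,\infty}^2}{\sigma^2I},\qquad j(n)=\lfloor\log_2n\rfloor.\tag{3}$$

### 2.1. Finite Information: The Rate and the Constant

Suppose that $I<\infty$ and that the design is bounded. Propositions A.3 and B.3 provide a positive sequence $r_j$, depending only on $F$ and the design, such that

$$\sum_j1/r_j<\infty\tag{4}$$

and, whenever $L_n\to\infty$ and $L_n=o(n)$,

$$(1-o(1))\,\kappa\min\{L_n,r_{j(n)}\}\ \le\ V_n(L_n)\ \le\ (1+o(1))\,\kappa L_n.\tag{5}$$

The lower bound applies to procedures that know $F$. For symmetric errors, the upper bound is achieved without this knowledge.

Condition (4) has a simple interpretation. A single observation can be strong evidence for a small shift only if it falls where the density changes by a large factor over a short distance. Such places consume Fisher information. Different orders of sample size need such places at different scales, and all scales draw on the same finite amount $I$. The proof expresses this through the Hardy–Littlewood maximal theorem and Hardy's inequality.

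By (4), $r_j/j\to\infty$ along a set of indices of density one. Consequently there is a set $\mathcal N$ of sample sizes of logarithmic density one¹ such that

$$V_n(L_n)/L_n\to\kappa\quad(n\in\mathcal N)\qquad\text{whenever }L_n\to\infty,\ L_n=O(\log n).\tag{6}$$

For comparison, BIC under normal errors has overfitting probability at most $n^{-1/2}$. By (6), the price of this guarantee along $\mathcal N$ is asymptotically $\rho_\infty^2\sigma_{\alpha,\infty}^2(\log n)/(\sigma^2I)$, under every error law with finite information.

### 2.2. Can the Cap Be Removed?

It cannot. Given *any* positive sequence satisfying (4), Proposition C.2 constructs a symmetric unimodal density on $[-1,1]$ that meets all the assumptions of Leeb and Pötscher (2005, Appendix C). Under this density, and for every bounded design, the rule

$$\hat M=R\iff\min_a\max_{t\le n}|y_t-ax_{t1}|\le1\tag{7}$$

is consistent, never overfits, and has $\mathrm{MSE}_n=o(r_{j(n)})$.

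Bounded support is not the cause. The same risk bound is obtained under an everywhere positive, infinitely differentiable density, with overfitting probability at most $e^{-L_n}$ for any prescribed $L_n\to\infty$ with $L_n=o(n)$. Thus an overfitting probability of $e^{-\sqrt n}$ can cost $o(\log^2n)$ under a smooth positive density with finite information. Under normal errors its cost is of order $\sqrt n$.

Combining the bounds with the examples gives an integral test (Corollary C.3). For a bounded design and nondecreasing $L_n\to\infty$ with $L_n=o(n)$,

$$\limsup_{n\to\infty}\frac{V_n(L_n)}{L_n}=\kappa\ \text{ for every }F\text{ with }I<\infty\quad\iff\quad\sum_n\frac1{nL_n}=\infty.\tag{8}$$

The left-hand statement holds for $L_n=\log n\log\log n$ and fails for $L_n=\log n\,(\log\log n)^2$. The examples also show that the exceptional sample sizes in (6) are needed.

### 2.3. Infinite Information

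Suppose now that $I=\infty$. This includes uniform errors, centered exponential errors, and every law with an atom. The design need not be bounded. Let $\sigma(U)=\sigma_\alpha$ and $\sigma(R)=\sigma_\alpha(1-\rho^2)^{1/2}$ be the nominal standard deviations.

Proposition D.1 gives a consistent, nonrandomized procedure with $\mathrm{Bias}_n\to0$, $\mathrm{MSE}_n\to\sigma_{\alpha,\infty}^2$, and

$$\sup_{\alpha,\beta}\sup_x\big|P_{n,\alpha,\beta}\big(\sqrt n(\tilde\alpha-\alpha)/\sigma(\hat M)\le x\big)-\Phi(x)\big|\to0,\tag{9}$$

where $\Phi$ is the standard normal c.d.f. The procedure realizes the full variance reduction at $\beta=0$, and asymptotically it loses nothing to unrestricted least squares elsewhere. Moreover, the c.d.f. $G_{n,\alpha,\beta}$ of $\sqrt n(\tilde\alpha-\alpha)$ has a uniformly consistent estimator.

This does not conflict with efficiency theory. Under infinite information, $\beta$ can be located on a finer scale than least squares resolves, and the selection step uses that scale.²

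## 3. RELATED RESULTS: RISK BOUNDS AND MODERATE DEVIATIONS

Kabaila (1995) showed the failure of naive confidence regions after consistent selection. Yang (2005) and Leeb and Pötscher (2005, 2008) proved divergence of the maximal risk, without a rate. For normal errors, the logarithmic dependence on the overfitting probability is implicit in Yang's testing argument and is closely related to the constrained risk inequality of Brown and Low (1996). We claim no novelty for that case. Van der Pas and Grünwald (2018) obtain a $\log\log n$ risk bound for a strongly consistent criterion in exponential families.

The constant in (3) is familiar from moderate deviation theory. Gupta, Lee, Price, and Valiant (2022) estimate a location parameter with a $\sqrt{2L/(nI)}$-type error bound, where $I$ is replaced by a smoothed information. They prove a matching two-point bound for smoothed densities. Gupta, Lee, and Price (2023) treat unknown symmetric laws, following Stone (1975); for adaptation in regression see Bickel (1982). Our upper bound in (5) and the one-step estimator in Appendix D use ideas from this literature.

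The two-point bound just mentioned concerns tests for which *both* error probabilities are small on the exponential scale. In model selection only the overfitting probability is that small, and the difference matters. Ermakov (2025, display (2.3)) states a testing inequality under differentiability in quadratic mean alone, for all tests whose error probabilities are bounded away from one. In a location model it would bound $\log(1/\text{size})$ by $(1+o(1))nv_n^2I/2$ for any test with nonvanishing power at a shift $v_n\to0$, $nv_n^2\to\infty$. This would leave no room for a cap.

That inequality needs an additional hypothesis. Take the density of Proposition C.2(a) with $r_j=j^2$, and reject if some observation exceeds one. The size is zero, whereas (C.2) shows that the power at $v_n=(\log n)/\sqrt n$ tends to one. The example does not affect the balanced, minimax form of the inequality.

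The square-root expansion in Lemma A.2 is Le Cam's; see Hájek and Šidák (1967). The change of measure is the usual one from Stein's lemma. Bounding difference quotients by a maximal function is standard in Sobolev space theory (e.g., Hajłasz, 1996), and the statistical value of steep edges is classical (Ibragimov and Has'minskii, 1981). To our knowledge, the summability law (4), its converse, the integral test (8), and the characterization in Proposition D.1 are new.

## 4. REMARKS

**Remark 4.1.** The lower bound is not produced by rare large errors. Proposition A.3 gives parameters at which the error has the stated size with probability tending to one. Consider an interval centered at $\tilde\alpha$, with nonrandom length and with minimal coverage bounded away from zero. Its half-length must be at least $(1-o(1))(\kappa\min\{L_n,r_{j(n)}\}/n)^{1/2}$.

**Remark 4.2.** The cap is used only to ensure $\min\{L_n,r_{j(n)}\}\,m_n^2/n\to0$, with $m_n$ as in Appendix A. If $|f'|\le Cf$ and the design is bounded, then $m_n$ is bounded. Hence $V_n(L_n)/L_n\to\kappa$ along all sample sizes, for every $L_n\to\infty$ with $L_n=o(n)$. This covers logistic and Laplace errors, and Student errors with finite variance.

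**Remark 4.3.** No single procedure is consistent under every error law and also has bounded maximal bias whenever $I=\infty$. To see this, give the densities with mean zero and variance $\sigma^2$ the complete metric $\int(1+x^2)|f-\tilde f|$. Both the densities with finite information and the step densities are dense.

For a given procedure, $\mathrm{Bias}_n$ is a supremum of continuous functions of $f$. If the procedure is always consistent, Proposition A.3 shows that each open set $\{f:\sup_{n\ge k}\mathrm{Bias}_n>k\}$ is dense. Each set $\{f:I>k\}$ is open by (B.1), and it is dense because it contains the step densities. Baire's theorem now yields a density with $I=\infty$ and $\limsup\mathrm{Bias}_n=\infty$.

## 5. CONCLUSION

In model (1), finite Fisher information is exactly the condition under which consistent selection must damage least-squares inference. For bounded designs it also determines the size of the damage, including the constant, for overfitting probabilities down to any power of $1/n$ and for almost all sample sizes in the logarithmic sense. The integral test (8) marks the point beyond which finite information no longer determines it.

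These results are uniform in the regression coefficients but pointwise in the error law. The procedures of Sections 2.2 and 2.3 use knowledge of that law. They show which negative results can be proved and are not proposed for applied work.

## NOTES

1. That is, $(\log N)^{-1}\sum_{n\le N,\,n\in\mathcal N}1/n\to1$.

2. The models need not be separated at any sample size. If $F$ has a density, the law of the sample is continuous in $(\alpha,\beta)$ in total variation.

## APPENDIX A: THE LOWER BOUND

The assumptions of Section 2 are in force in all Appendixes. Positive constants $c,C$ may depend on $F$ and the design, but not on $n$ or on $\theta=(\alpha,\beta)'$. Inequalities involving $n$ are asserted for sufficiently large $n$. Convergence of $X'X/n$ implies $\sum_{t\le n}|x_t|^2=O(n)$ and $\max_{t\le n}|x_t|=o(\sqrt n)$.

Let $\lambda=\sum x_{t1}x_{t2}/\sum x_{t1}^2$ and $z_t=x_{t2}-\lambda x_{t1}$. Then

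$$|z_t|\le C|x_t|,\qquad\sum z_tx_{t1}=0,\qquad\sum z_tx_{t2}=|z|^2=n\sigma^2/\sigma_\beta^2,$$

so that $\beta|z|=\sigma\gamma$. Writing $\|\cdot\|_2$ for the $L^2$ norm, (2) gives

$$|E\sqrt n(\tilde\alpha-\alpha)|\ge|\rho|\sigma_\alpha\big(|\gamma|P(\hat M=R)-1\big),\tag{A.1}$$

$$\|\sqrt n(\tilde\alpha-\alpha)\|_2\le\sigma_\alpha+|\rho|\sigma_\alpha\|\hat\gamma\mathbf 1(\hat M=R)\|_2.\tag{A.2}$$

For the rest of this Appendix, assume $I<\infty$. Then $g=\sqrt f$ is locally absolutely continuous and $\int(g')^2=I/4$. (Apply dominated convergence to the derivative of $\sqrt{f+\eta}$ as $\eta\downarrow0$.) By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\int(g(x+h)-g(x))^2dx\le h^2I/4.\tag{A.3}$$

Define, where $g(x)>0$,

$$H(x)=1+\sup_{0<|h|\le1}\frac{|g(x+h)-g(x)|}{|h|\,g(x)},$$

and put $H_t=H(\epsilon_t)$ and $m_n=E\max_{t\le n}|x_t|H_t$. The sequence $m_n$ is nondecreasing, and $m_n\ge\max_{t\le n}|x_t|$.

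**LEMMA A.1.** *We have $EH_1^2<\infty$ and $m_n^2=o(n)$. If the design is bounded, then $\sum_j2^{-j}m_{2^j}^2<\infty$.*

**Proof.** The function $g\cdot(H-1)$ is bounded by the uncentered Hardy–Littlewood maximal function of $g'$. The maximal operator is bounded on $L^2(\mathbb R)$ (Stein, 1970, Ch. I, Theorem 1). Hence $E(H_1-1)^2=\int g^2(H-1)^2\le CI$.

For every $K$,

$$m_n^2\le K^2\max_{t\le n}|x_t|^2+E[H_1^2\mathbf 1(H_1>K)]\sum_{t\le n}|x_t|^2.$$

Dividing by $n$, and letting first $n$ and then $K$ tend to infinity, gives $m_n^2=o(n)$.

Let $H^*$ be the nonincreasing function on $(0,1)$ that has the same distribution as $H_1$, and put $\bar H(s)=s^{-1}\int_0^sH^*$. For $n\ge2$,

$$E\max_{t\le n}H_t\le H^*(1/n)+nE(H_1-H^*(1/n))_+=\bar H(1/n).$$

Hardy's inequality states that $\int_0^1\bar H^2\le4\int_0^1(H^*)^2$. Since $\bar H$ is nonincreasing,

$$\sum_{j\ge1}2^{-j-1}\bar H(2^{-j})^2\le\int_0^1\bar H^2\le4EH_1^2.$$

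For a bounded design $m_n\le C\bar H(1/n)$, and the last claim follows. ■

Given $\beta_n\ne0$, write $P_n=P_{n,0,0}$ and $Q_n=P_{n,-\lambda\beta_n,\beta_n}$. Under $Q_n$ we have $y_t=\beta_nz_t+\epsilon_t$. The log-likelihood ratio of $P_n$ to $Q_n$ is then

$$\Lambda_n=2\sum_{t\le n}\log(1+W_t),\qquad W_t=\frac{g(\epsilon_t+\beta_nz_t)}{g(\epsilon_t)}-1,$$

with the value $-\infty$ allowed. For every event $E$, possibly involving independent randomization, and every real $\ell$,

$$Q_n(E)\le e^\ell P_n(E)+Q_n(\Lambda_n<-\ell).\tag{A.4}$$

Put $\gamma_n=\sqrt n\beta_n/\sigma_\beta$ and $J_n=I\beta_n^2|z|^2/2=\sigma^2I\gamma_n^2/2$.

**LEMMA A.2.** *If $\beta_nm_n\to0$, then, under $Q_n$ and with probability tending to one,*

$$\Lambda_n\ge-(1+o_P(1))J_n-O_P(\sqrt{J_n}).$$

**Proof.** Eventually $\max_t|\beta_nz_t|\le1$, and therefore

$$|W_t|\le C|\beta_n||x_t|H_t.\tag{A.5}$$

In particular, $E\max_t|W_t|\le C|\beta_n|m_n\to0$.

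Let $\Delta_t=\int(g(x+\beta_nz_t)-g(x))^2dx$. Then $2EW_t=-\Delta_t$ and $EW_t^2\le\Delta_t$. By (A.3), $\sum\Delta_t\le J_n/2$. Chebyshev's inequality gives

$$2\sum W_t\ge-J_n/2-O_P(\sqrt{J_n}).$$

Next put $Y_t=W_t^2/(n\beta_n^2)$. By (A.5), the variance of $\sum Y_t\mathbf 1(H_t\le K)$ is at most $CK^4n^{-2}\sum|x_t|^4$, which tends to zero. The expectation of $\sum Y_t\mathbf 1(H_t>K)$ is at most $CE[H_1^2\mathbf 1(H_1>K)]$, which is small for large $K$. Thus $\sum(Y_t-EY_t)=o_P(1)$. As $J_n$ is of exact order $n\beta_n^2$,

$$\sum W_t^2\le J_n/2+o_P(J_n).$$

Finally, $2\log(1+w)\ge2w-w^2-2|w|^3$ for $|w|\le1/2$. With probability tending to one, therefore,

$$\Lambda_n\ge2\sum W_t-\big(1+2\max_t|W_t|\big)\sum W_t^2.$$

Inserting the preceding bounds proves the lemma. ■

**PROPOSITION A.3.** *Suppose $I<\infty$. There is a positive sequence $r_j\to\infty$, depending only on $F$ and the design, with the following properties.*

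1. *If the design is bounded, then $\sum_j1/r_j<\infty$.*
2. *Let $L_n\in(0,\infty]$ tend to infinity, and put $\ell_n=\min\{L_n,r_{j(n)}\}$. Every procedure with $P_{n,0,0}(\hat M=U)\le e^{-L_n}$ satisfies*
$$\mathrm{MSE}_n\ge\mathrm{Bias}_n^2\ge(1-o(1))\kappa\ell_n.$$
3. *For every such procedure and every $\delta\in(0,1)$, there is a sequence of parameters along which $n(\tilde\alpha-\alpha)^2/(\kappa\ell_n)\to1-\delta$ in probability.*

**Proof.** Put $e_j=2^{-j}m_{2^{j+1}}^2$. By Lemma A.1, $e_j\to0$. Choose $r_j\to\infty$ with $r_je_j\to0$. For a bounded design $\sum e_j<\infty$, and we take $1/r_j=e_j(\sum_{i\ge j}e_i)^{-1/2}$ for large $j$. This sequence is summable, which gives part 1.

Fix $\delta$ and choose $\beta_n>0$ so that $J_n=(1-\delta)\ell_n$. With $j=j(n)$,

$$\beta_n^2m_n^2\le Cr_jm_n^2/n\le Cr_je_j\to0.$$

Lemma A.2 applies, and $J_n\to\infty$. Taking $\ell=(1-\delta/2)\ell_n$ in (A.4) yields

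$$Q_n(\hat M=U)\le e^{-\delta\ell_n/2}+o(1)\to0.$$

By (3), $\rho^2\sigma_\alpha^2\gamma_n^2=(1-\delta+o(1))\kappa\ell_n$. Part 3 now follows from (2). Part 2 follows from (A.1), because $\delta$ is arbitrary. ■

## APPENDIX B: ATTAINING THE CONSTANT

In this Appendix, $I$ may be finite or infinite. We use the following characterization (Huber, 1981, Sect. 4.4), which is valid for every distribution on the line:

$$I=\sup\big\{(E\varphi'(\epsilon_1))^2/E\varphi(\epsilon_1)^2:\ \varphi\in C_c^1(\mathbb R),\ E\varphi(\epsilon_1)^2>0\big\}.\tag{B.1}$$

**LEMMA B.1.** *There are smooth functions $\psi_1,\psi_2,\ldots$ with $|\psi_i|,|\psi_i'|,|\psi_i''|\le1$ and $E\psi_i(\epsilon_1)=0$ such that $d_i=E\psi_i'(\epsilon_1)$ and $s_i^2=E\psi_i(\epsilon_1)^2$ satisfy*

$$\inf_{i:\,d_i\ne0}s_i^2/d_i^2\le1/I.$$

*One sequence serves for all symmetric $F$.*

**Proof.** Take $\varphi_i\in C_c^\infty$ dense in $C_c^1$ for the norm $\|\varphi\|_\infty+\|\varphi'\|_\infty$. Subtract $E\varphi_i(\epsilon_1)$ and multiply by a small positive constant that depends only on $\varphi_i$. Centering does not increase the denominator in (B.1), so the first claim follows. For symmetric $F$, use the odd part of $\varphi_i$. It is already centered, has the same expected derivative, and has no larger second moment. ■

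Assume for the rest of this Appendix that the design is bounded, that $L=L_n\to\infty$, and that $u=\sqrt{L/n}\to0$. Let $\theta^\circ=(\alpha^\circ,\beta^\circ)'$ minimize $\sum\Psi(y_t-x_t'\vartheta)$ over $\vartheta\in\mathbb R^2$, where

$$\Psi(x)=\log\cosh x-x\,E\tanh\epsilon_1.$$

This criterion is strictly convex and coercive. Define the screening event

$$A=\{|\beta^\circ|\le u^{3/4},\ \sqrt n|\hat\beta(U)|\le e^L\}.$$

**LEMMA B.2.** *There is an event $\Omega_0$, determined by the errors, with $P(\Omega_0^c)\le Ce^{-4L}$ and $|\theta^\circ-\theta|\le Cu$ on $\Omega_0$. Moreover:*

1. *$\sup_\alpha P_{n,\alpha,0}(A^c)=o(e^{-L})$.*
2. *$A\cap\Omega_0$ is empty unless $|\beta|\le2u^{3/4}$.*
3. *If $P(\Omega^c)\le e^{-3L}$, then $\|\hat\gamma\mathbf 1(A\cap\Omega^c)\|_2^2\le Ce^{-L}$.*

**Proof.** We have $E\Psi'(\epsilon_1)=0$ and $E\Psi''(\epsilon_1)>0$, and the first three derivatives of $\Psi$ are bounded. Let $\Omega_0$ be the event on which both

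$$n^{-1}\sum x_t\Psi'(\epsilon_t)\qquad\text{and}\qquad n^{-1}\sum x_tx_t'\big(\Psi''(\epsilon_t)-E\Psi''(\epsilon_1)\big)$$

have norm at most $C_1u$. For large $C_1$, Hoeffding's inequality gives the probability bound. On $\Omega_0$, Taylor's formula yields

$$n^{-1}\sum(x_t'h)\Psi'(\epsilon_t-x_t'h)\le C_1u|h|-(c-C_1u)|h|^2+C|h|^3.$$

The right side is negative on the sphere $|h|=C_2u$ if $C_2>2C_1/c$. The criterion, evaluated at $\theta+h$, thus has positive outward derivative on that sphere. By convexity its minimizer lies inside.

Part 1 follows from this and Chebyshev's inequality for $\hat\beta(U)$. Part 2 follows from the triangle inequality. Part 3 holds because $\hat\gamma^2\le Ce^{2L}$ on $A$. ■

**PROPOSITION B.3.** *Suppose the design is bounded, $L_n\to\infty$, and $L_n=o(n)$. There is a consistent procedure with*

$$\sup_\alpha P_{n,\alpha,0}(\hat M=U)=o(e^{-L_n}),\qquad\mathrm{MSE}_n\le(\kappa+o(1))L_n.$$

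*One procedure has these properties under every symmetric $F$, with remainder terms that depend on $F$.*

**Proof.** Put $\eta=u^{1/4}+L^{-1/4}$ and

$$S_i=|z|^{-1}\sum z_t\psi_i(y_t-\alpha^\circ x_{t1}),\qquad\hat s_i^2=n^{-1}\sum\psi_i(y_t-\alpha^\circ x_{t1})^2.$$

Choose $R$ if and only if $A$ occurs and

$$|S_i|\le(\hat s_i+\eta)\sqrt{2L}\qquad\text{for all }1\le i\le L.\tag{B.2}$$

For symmetric errors we have $E\tanh\epsilon_1=0$, so this rule does not depend on $F$.

Let $\Omega$ be the part of $\Omega_0$ on which, for all $i\le L$,

$$\Big|n^{-1}\sum z_tx_t(\psi_i'(\epsilon_t)-d_i)\Big|\le Cu,\qquad\Big|n^{-1}\sum\psi_i(\epsilon_t)^2-s_i^2\Big|\le Cu.$$

For suitable $C$, Hoeffding's inequality gives $P(\Omega^c)\le CLe^{-4L}\le e^{-3L}$.

Put $b=u+|\beta|$ and $Z_i=|z|^{-1}\sum z_t\psi_i(\epsilon_t)$. We have $y_t-\alpha^\circ x_{t1}=\epsilon_t+x_t'h$ with $h=(\alpha-\alpha^\circ,\beta)'$. On $\Omega$, $|h|\le Cb$. Since $\sum z_tx_t'h=\beta|z|^2$, Taylor's formula gives on $\Omega$, uniformly in $i\le L$,

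$$|S_i-Z_i-\sigma d_i\gamma|\le C\sqrt n\,b^2,\qquad|\hat s_i-s_i|\le C\sqrt b.\tag{B.3}$$

Suppose first that $\beta=0$. Then $b=u$ and $\sqrt n\,b^2=u\sqrt L$. On $\Omega$, a violation of (B.2) therefore implies $|Z_i|>(s_i+\eta/2)\sqrt{2L}$ for some $i\le L$. The variable $Z_i$ has variance $s_i^2$ and is a sum of independent centered terms bounded by $C/\sqrt n$. Bernstein's inequality gives

$$P\big(|Z_i|>s_i\sqrt{2x}+Cx/\sqrt n\big)\le2e^{-x}.$$

At $x=L+\sqrt L$ the threshold is at most $s_i\sqrt{2L}+1+Cu\sqrt L$, which is less than $(s_i+\eta/2)\sqrt{2L}$. Hence the overfitting probability is at most

$$P(A^c)+P(\Omega^c)+2Le^{-L-\sqrt L}=o(e^{-L}).$$

For fixed $\beta\ne0$, Lemma B.2(2) gives $P(\hat M=R)\to0$. The procedure is thus consistent.

Now fix $i$ with $d_i\ne0$. On $\Omega\cap\{\hat M=R\}$ we have $b\le3u^{3/4}$, so $\sqrt n\,b^2=o(\sqrt L)$. By (B.2) and (B.3), on that event

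$$\sigma|d_i||\gamma|\le(s_i+o(1))\sqrt{2L}+|Z_i|,$$

where the $o(1)$ is nonrandom and does not depend on $\theta$. Since $\|Z_i\|_2\le1$ and $\|\hat\gamma-\gamma\|_2=1$, Lemma B.2(3) yields

$$\sup_\theta\|\hat\gamma\mathbf 1(\hat M=R)\|_2\le\Big(\frac{s_i}{\sigma|d_i|}+o(1)\Big)\sqrt{2L}.$$

By (A.2), $\limsup\mathrm{MSE}_n/L\le2\rho_\infty^2\sigma_{\alpha,\infty}^2s_i^2/(\sigma^2d_i^2)$. Take the infimum over $i$ and apply Lemma B.1. ■

## APPENDIX C: THE EXAMPLES AND THE INTEGRAL TEST

**LEMMA C.1.** *Suppose the design is bounded. There are $c_0>0$ and unit vectors $v_1,\ldots,v_N$ such that, for large $n$, each set $T_k=\{t\le n:|x_t'v_k|\ge2c_0\}$ has at least $c_0n$ elements, and every $h\in\mathbb R^2$ has an index $k$ with*

$$\operatorname{sign}(x_t'v_k)\,x_t'h\ge c_0|h|\qquad(t\in T_k).\tag{C.1}$$

**Proof.** Let $|x_t|\le K$, and let $\mu>0$ be an eventual lower bound for the eigenvalues of $X'X/n$. For any unit vector $v$, the fraction of indices with $|x_t'v|\ge2c_0$ is at least $(\mu-4c_0^2)/K^2$. This exceeds $c_0$ when $c_0$ is small. Let the $v_k$ form a $(c_0/K)$-net of the unit circle, and for $h\ne0$ choose the $v_k$ nearest to $h/|h|$. ■

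**PROPOSITION C.2.** *Let $r_j>0$ satisfy $\sum_j1/r_j<\infty$.*

*(a) There is a symmetric unimodal density $f$, supported on $[-1,1]$, with $f'$ absolutely continuous and $I<\infty$, such that for every bounded design the rule (7) is consistent, has overfitting probability zero, and satisfies $\mathrm{MSE}_n=o(r_{j(n)})$.*

*(b) There is a symmetric, everywhere positive $C^\infty$ density with finite variance and $I<\infty$ that has the following property. For every bounded design and every $L_n\to\infty$ with $L_n=o(n)$, some consistent procedure satisfies $\sup_\alpha P_{n,\alpha,0}(\hat M=U)=o(e^{-L_n})$ and $\mathrm{MSE}_n=o(r_{j(n)})$.*

**Proof.** *The densities.* Choose a summable sequence $e_j\ge j^{-2}$ with $e_jr_j\to\infty$. Define widths and heights by

$$w_j=(2^je_j)^{-1/2},\qquad q_j=e_jw_j.$$

Then $w_j\to0$ and $q_j\le C2^{-j/2}$. For $j=j(n)$ we have $nq_j\ge1/w_j$ and $nw_j^2\le2/e_j$. Choose $j_0$ such that $w_j\le1/4$ for $j\ge j_0$.

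Let $\chi$ be the square of a nondecreasing $C^\infty$ function that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For part (a), set

$$f\propto\sum_{j\ge j_0}f_j,\qquad f_j(x)=q_j\,\chi\Big(\frac{1-|x|}{w_j}\Big).$$

For part (b), set

$$f\propto e^{-\cosh x}+\sum_{j\ge j_0}f_j,\qquad f_j(x)=q_j\,\chi\Big(\frac{3j-|x|}{w_j}\Big)\chi\Big(\frac{|x|-3j+2}{w_j}\Big).$$

Each $f_j$ is smooth and is locally constant outside at most four ramps of height $q_j$ and width $w_j$. Therefore

$$\int\frac{(f_j')^2}{f_j}+\int|f_j''|+\sup|f_j'|\le Cq_j/w_j=Ce_j.$$

The series may thus be differentiated term by term, and $f'$ is absolutely continuous. The inequality $(\sum f_j')^2/\sum f_j\le\sum(f_j')^2/f_j$, applied with the additional term $e^{-\cosh x}$ in part (b), gives $I<\infty$. In part (a) each summand is symmetric and unimodal. In part (b) the sum is locally finite, so $f$ is $C^\infty$. Its variance is finite because $\sum j^2q_j<\infty$.

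*Observations near an edge.* Let $j=j(n)$. Put $b_j=1$ in part (a) and $b_j=3j$ in part (b). In both cases $f_j=q_j$ on $[b_j-1,b_j-w_j]$. Hence

$$nP(b_j-w<\epsilon_1\le b_j)\ge c\,nq_jw\ge c\,w/w_j\qquad(2w_j\le w\le1).\tag{C.2}$$

For $|\beta|\le2/c_0$, put $w=c_0|\beta|/2$. Let $D$ be the event that, for some $k\le N$, no $t\in T_k$ satisfies

$$\operatorname{sign}(x_t'v_k)\,\epsilon_t\in(b_j-w,b_j].$$

By symmetry, independence, and (C.2),

$$P(D)\le C\exp(-c|\beta|/w_j).\tag{C.3}$$

For $w<2w_j$ this holds trivially after enlarging $C$. Consequently

$$\sup_{|\beta|\le2/c_0}\gamma^2P(D)\le Cnw_j^2\le C/e_j.\tag{C.4}$$

For any real $a$ we have $y_t-ax_{t1}=\epsilon_t+x_t'h$, where $h=(\alpha-a,\beta)'$ and $|h|\ge|\beta|$. If $D$ does not occur, (C.1) shows that for every $a$ there is an index $t$ with

$$b_j<|y_t-ax_{t1}|\le b_j+|x_t'h|.\tag{C.5}$$

*Part (a).* If $\beta=0$, the choice $a=\alpha$ shows that (7) selects $R$ almost surely. If $|\beta|>2/c_0$, then (C.1) and $|\epsilon_t|\le1$ show that it selects $U$ almost surely. For the remaining $\beta$, (C.5) gives $\{\hat M=R\}\subset D$. Consistency follows from (C.3). By (A.2), (C.4), and $\|\hat\gamma-\gamma\|_2=1$,

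$$\mathrm{MSE}_n\le C/e_j=o(r_j).$$

*Part (b).* Use the notation of Lemma B.2. Select $R$ if and only if $A$ occurs and there is an $a$ with $|a-\alpha^\circ|\le u^{3/4}$ such that no $|y_t-ax_{t1}|$ lies in $(3j,3j+1)$.

All the $f_i$ vanish on this interval. If $\beta=0$, then on $A\cap\Omega_0$ the choice $a=\alpha$ works unless some $|\epsilon_t|$ lies in the interval. That event has probability at most $Cn\,e^{-\cosh3j}=o(e^{-n})$. Lemma B.2 now gives the overfitting bound and consistency.

On $\Omega_0\cap\{\hat M=R\}$ we have $|\beta|\le2u^{3/4}$. Any $a$ allowed by the rule then gives $|h|\le Cu^{3/4}$, so $\max_t|x_t'h|<1$. By (C.5), $\Omega_0\cap\{\hat M=R\}\subset D$. Thus (C.4) and Lemma B.2(3) yield

$$\sup_\theta\|\hat\gamma\mathbf 1(\hat M=R)\|_2\le1+Ce_j^{-1/2}+o(1).$$

An application of (A.2) completes the proof. ■

**COROLLARY C.3.** *Suppose the design is bounded.*

1. *For each $F$ with $I<\infty$, there is a set $\mathcal N$ of logarithmic density one for which (6) holds.*
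2. *Let $L_n\to\infty$ be nondecreasing, with $L_n=o(n)$. If $\sum1/(nL_n)=\infty$, then $\limsup V_n(L_n)/L_n=\kappa$ for every $F$ with $I<\infty$. If the series converges, then $V_n(L_n)\le V_n(\infty)=o(L_n)$ for some $F$ with $I<\infty$.*
3. *For every $\omega_n\to\infty$, there is an $F$ with $I<\infty$ such that $V_n(\infty)/\omega_n\to0$ along a union of infinitely many blocks $[2^j,2^{j+1})$.*

**Proof.** Proposition A.3, applied to nearly optimal procedures, and Proposition B.3 together give (5).

For part 1, (4) and Kronecker's lemma give $k^{-1}\sum_{j\le k}j/r_j\to0$. Hence $j/r_j\to0$ along a set $\mathcal J$ of density one. Put $\mathcal N=\{n:j(n)\in\mathcal J\}$. The sum of $1/n$ over the $j$th block tends to $\log2$, so $\mathcal N$ has logarithmic density one. If $L_n=O(\log n)$, then $L_n\le r_{j(n)}$ for all large $n\in\mathcal N$, and (5) gives (6).

For part 2, Cauchy condensation shows that $\sum1/(nL_n)$ and $\sum1/L_{2^j}$ converge or diverge together. If they diverge, (4) forces $r_j\ge L_{2^j}$ for infinitely many $j$, and (5) gives the claim. If they converge, apply Proposition C.2(a) with $r_j=L_{2^j}$.

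For part 3, choose $j_1<j_2<\cdots$ such that $\omega_n\ge k^2$ for $n\ge2^{j_k}$. Apply Proposition C.2(a) with $r_{j_k}=k^2$, and with $r_j=j^2$ for all other $j$. ■

## APPENDIX D: FINITE INFORMATION IS NECESSARY

**PROPOSITION D.1.** *The design need not be bounded.*

1. *If $I=\infty$, there is a consistent nonrandomized procedure, depending on $F$, for which $\mathrm{Bias}_n\to0$, $\mathrm{MSE}_n\to\sigma_{\alpha,\infty}^2$, and (9) holds. Furthermore, there is an estimator $\hat G_n$ such that, for every $\delta>0$,*
$$\sup_{\alpha,\beta}P_{n,\alpha,\beta}\Big(\sup_x|\hat G_n(x)-G_{n,\alpha,\beta}(x)|>\delta\Big)\to0.$$
2. *If $I<\infty$, then for every consistent procedure $\mathrm{Bias}_n\to\infty$, the minimal coverage of $\tilde\alpha\pm K\sigma(\hat M)/\sqrt n$ tends to zero for each fixed $K$, and $G_{n,\alpha,\beta}(0)$ has no uniformly consistent estimator.*

**Proof.** Suppose $I=\infty$. Let $\hat\theta$ and $\hat\epsilon_t$ be the unrestricted least-squares estimator and residuals. Take the functions of Lemma B.1, and again put $Z_i=|z|^{-1}\sum z_t\psi_i(\epsilon_t)$. For $d_i\ne0$ define

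$$\gamma_i^*=\hat\gamma+\frac{\sum z_t\psi_i(\hat\epsilon_t)}{\sigma d_i|z|}.$$

Since $\hat\epsilon_t=\epsilon_t-x_t'(\hat\theta-\theta)$, Taylor's formula gives

$$\sum z_t\psi_i(\hat\epsilon_t)=|z|Z_i-d_i|z|^2(\hat\beta(U)-\beta)-\sum z_t(\psi_i'(\epsilon_t)-d_i)x_t'(\hat\theta-\theta)+O\Big(|\hat\theta-\theta|^2\sum|x_t|^3\Big).$$

Because $\hat\theta-\theta=O_P(n^{-1/2})$, the last two terms are $O_P(\max_{t\le n}|x_t|)=o_P(\sqrt n)$. Hence

$$\gamma_i^*-\gamma=Z_i/(\sigma d_i)+o_P(1).$$

The left side is a function of the errors alone. By Lemma B.1, the variance $s_i^2/(\sigma d_i)^2$ can be made arbitrarily small. A diagonal choice $i=i(n)$ therefore gives a statistic $\gamma^*$ such that $\gamma^*-\gamma$ depends only on the errors and tends to zero in probability.

Choose $\tau_n\downarrow0$ so slowly that $(\gamma^*-\gamma)/\tau_n\to0$ in probability. Put $p_n=P(|\gamma^*-\gamma|>\tau_n)$, and choose $K_n\to\infty$ with $K_n^2p_n\to0$. With $k=\lfloor\sqrt n\rfloor$, let

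$$\nu=\Phi\Big(\sigma^{-1}k^{-1/2}\sum_{t\le k}\hat\epsilon_t\Big).$$

The procedure is

$$\hat M=R\iff|\gamma^*|\le\tau_n(1+\nu)\ \text{ and }\ |\hat\gamma|\le K_n.$$

Put $\zeta=\hat\gamma-\gamma$. The law of $(\xi,\zeta,\nu)$ does not depend on $\theta$. Replacing residuals by errors in the definition of $\nu$ changes the argument of $\Phi$ by $O_P(\sqrt{k/n})$. The resulting sum has covariances of order $\sqrt{k/n}$ with $\xi$ and $\zeta$. By the Lindeberg central limit theorem, $(\xi,\zeta,\nu)$ converges in law to $(\xi_\infty,\zeta_\infty,\nu_\infty)$. Here $(\xi_\infty,\zeta_\infty)$ is centered normal, with variances $\sigma_{\alpha,\infty}^2$ and $1$ and correlation $\rho_\infty$, and $\nu_\infty$ is an independent uniform variable on $[0,1]$. The second moments of $\xi$ and $\zeta$ also converge, so $\xi^2$ and $\zeta^2$ are uniformly integrable.

To prove the uniform assertions, it suffices to consider parameter sequences, along subsequences, for which $|\gamma|/\tau_n\to s\in[0,\infty]$. Put

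$$\pi(s)=P(s\le1+\nu_\infty)=\min\{1,\max\{0,2-s\}\}.$$

If $s>3$, then eventually $\hat M=R$ implies $|\gamma^*-\gamma|>\tau_n$. Thus $P(\hat M=R)\le p_n$ and $E[\hat\gamma^2\mathbf 1(\hat M=R)]\le K_n^2p_n\to0$. If $s\le3$, then $\gamma\to0$, $P(|\hat\gamma|>K_n)\to0$, and $|\gamma^*|/\tau_n\to s$ in probability. In both cases (2) gives

$$\big(\sqrt n(\tilde\alpha-\alpha),\ \mathbf 1(\hat M=R)\big)\ \xrightarrow{d}\ \big(\xi_\infty-\rho_\infty\sigma_{\alpha,\infty}\zeta_\infty B,\ B\big),$$

where $B$ is Bernoulli with mean $\pi(s)$ and is independent of $(\xi_\infty,\zeta_\infty)$. In both cases $n(\tilde\alpha-\alpha)^2$ is uniformly integrable.

Given $B$, the first component of the limit is $N(0,\sigma_{\alpha,\infty}^2(1-B\rho_\infty^2))$. This proves (9). It also shows that the bias tends to zero and that the mean-squared error tends to $\sigma_{\alpha,\infty}^2(1-\pi(s)\rho_\infty^2)$. The largest such limit is $\sigma_{\alpha,\infty}^2$. Consistency corresponds to the cases $s=0$ and $s=\infty$.

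Finally, $\hat\pi=\pi(|\gamma^*|/\tau_n)$ tends to $\pi(s)$ in probability. Define

$$\hat G_n(x)=\hat\pi\,\Phi(x/\sigma(R))+(1-\hat\pi)\,\Phi(x/\sigma(U)).$$

Then $\hat G_n$ and $G_{n,\alpha,\beta}$ converge uniformly in $x$ to the same continuous c.d.f., the former in probability. This proves part 1.

Suppose now that $I<\infty$ and that the procedure is consistent. The first two claims of part 2 follow from Proposition A.3 with $L_n=-\log P_{n,0,0}(\hat M=U)$.

The last claim follows by the contiguity argument of Leeb and Pötscher. Take $\gamma_n=1$. Then $\beta_nm_n\to0$ by Lemma A.1, and $J_n$ is constant. Lemma A.2 and (A.4) show that $P_n(E_n)\to0$ implies $Q_n(E_n)\to0$ for any events $E_n$. In particular, $Q_n(\hat M=R)\to1$. By (2) and the central limit theorem, $G_{n,\alpha,\beta}(0)$ tends to $1/2$ at the origin and to $\Phi(\rho_\infty(1-\rho_\infty^2)^{-1/2})\ne1/2$ along the parameters of $Q_n$. An estimator that is consistent at the origin tends to $1/2$ under $Q_n$ as well, so it is not uniformly consistent. ■
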